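# Convergence of Elitist Evolutionary Algorithms by Counting Entrances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rudolph proved that an evolutionary algorithm on an arbitrary search space converges completely to the infimum of an objective function bounded from below, provided that each set of ε-optimal populations is absorbing and is reached in one step from outside with probability bounded away from zero. This note derives the theorem from a single observation: an absorbing set is entered at most once. The proof needs no iterated kernel, no recursion, and no geometric or telescoping series.**

## I. INTRODUCTION

An *evolutionary algorithm* (EA) searches for small values of a function $f:\mathcal M\to\mathbb R$ by repeated random variation and selection of a population. Throughout, $\mathcal M$ is an arbitrary nonempty set and $f^*=\inf f$ is finite. The infimum need not be attained.

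The basic convergence theorem in this setting is Theorem 1 of Rudolph [1]. Its proof bounds the iterated transition kernel by induction, integrates over the initial distribution, and sums a geometric series. Later accounts keep this route [2; 3]. Two shorter routes are available. One bounds the probability of failure at time $t$ directly by a product, as in the theory of random search [4] and, for finite spaces, in the recent survey [5]. The other specializes the telescoping proof of the additive drift theorem [6; 7; 8]. Both follow the failure probability from one generation to the next.

The proof given here uses only that the probabilities of disjoint events add up to at most one. This device is classical. It underlies the last-exit decomposition of Markov chains [9, Ch. 8], and switches between a sequence of events and their complements appear in Barndorff-Nielsen's version of the Borel–Cantelli lemma [10]. The contribution is its use for Rudolph's theorem, which we have not seen elsewhere.

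Section II fixes the model and Section III contains the whole proof. Section IV compares it with the shorter routes above and draws two consequences.

## II. THE MARKOV MODEL

A population is a point $x=(x_1,\dots,x_N)$ of $E=\mathcal M^N$. Its error and the set of *$\epsilon$-optimal* populations are

$$d(x)=\min_{1\le k\le N} f(x_k)-f^*\ge 0,\qquad A_\epsilon=\{x\in E: d(x)<\epsilon\}.$$

The set $E$ carries a $\sigma$-algebra $\mathcal A$ for which $d$ is measurable.

As in [1], an EA is a homogeneous Markov chain $(X_t:t\ge0)$ on $(E,\mathcal A)$ with kernel $\mathbf K$ and an arbitrary initial distribution. If $p_t$ denotes the distribution of $X_t$, then the definition of the kernel gives

$$\mathsf P\{X_t\in B,\ X_{t+1}\in C\}=\int_B \mathbf K(x,C)\,p_t(dx)\qquad(B,C\in\mathcal A).\tag{1}$$

No other property of Markov chains is used.

The EA *converges to the global optimum* if $d(X_t)$ converges completely to zero, that is, if

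$$\sum_{t\ge0}\mathsf P\{d(X_t)>\epsilon\}<\infty\qquad\text{for every }\epsilon>0.$$

We say that the chain *enters* a set $A$ at step $t$ if $X_t\notin A$ and $X_{t+1}\in A$. It *leaves* $A$ at step $t$ if $X_t\in A$ and $X_{t+1}\notin A$.

## III. MAIN RESULT

The count of entrances applies to any measurable set.

**Lemma 1** *Let $A\in\mathcal A$ and $\delta>0$. If $\mathbf K(x,A)=1$ for $x\in A$ and $\mathbf K(x,A)\ge\delta$ for $x\notin A$, then $\sum_{t\ge0}\mathsf P\{X_t\notin A\}\le1/\delta$.*

**Proof:** By (1), leaving $A$ has probability zero at each step. So almost surely the chain never leaves $A$, and hence enters it at most once. The events of entering $A$ at steps $0,1,2,\dots$ are thus disjoint outside a null set, and

$$1\ \ge\ \sum_{t\ge0}\mathsf P\{X_t\notin A,\ X_{t+1}\in A\}\ \ge\ \delta\sum_{t\ge0}\mathsf P\{X_t\notin A\},\tag{2}$$

where the second inequality is (1) with $\mathbf K(x,A)\ge\delta$. $\square$

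Rudolph's theorem is the case $A=A_\epsilon$.

**Theorem 1** ([1, Theorem 1]) *Suppose that for every $\epsilon>0$ there is $\delta(\epsilon)>0$ such that*

*(a) $\mathbf K(x,A_\epsilon)=1$ for all $x\in A_\epsilon$, and*

*(b) $\mathbf K(x,A_\epsilon)\ge\delta(\epsilon)$ for all $x\notin A_\epsilon$.*

*Then the EA converges to the global optimum for every initial distribution.*

**Proof:** Since $d(x)>\epsilon$ implies $x\notin A_\epsilon$, Lemma 1 gives $\sum_{t\ge0}\mathsf P\{d(X_t)>\epsilon\}\le1/\delta(\epsilon)$. $\square$

## IV. DISCUSSION

To compare the proofs, put $q_t=\mathsf P\{X_t\notin A\}$ and let $e_t$ be the probability of entering $A$ at step $t$. Each proof must use the two hypotheses, which say that $A$ is not left and that $e_t\ge\delta q_t$. The proofs differ in what follows.

| Proof | Remaining steps |
|---|---|
| Product bound, as in [4; 5] | Derive $q_{t+1}=q_t-e_t\le(1-\delta)q_t$, iterate to get $q_t\le(1-\delta)^t$, and sum the geometric series. |
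| Additive drift, as in [7, Theorem 1] and [8, Theorem 5.1], for the indicator of $E\setminus A$ | Derive $\delta q_t\le q_t-q_{t+1}$, telescope up to a finite time, discard the boundary term, and pass to the limit. |
| Section III | Note that entrances are disjoint, so $\sum_t e_t\le1$. |

The drift argument is the closest relative, and (2) can be viewed as its counterpart on sample paths. That argument is already short, so the saving is modest in length. What disappears is the equation linking $q_{t+1}$ to $q_t$, together with the calculation needed to exploit it.

The simplification costs nothing in the constant. Almost surely an entrance can occur only if $X_0\notin A$, so the leftmost term of (2) may be replaced by $q_0$. Subtracting the term with $t=0$ gives

$$\sum_{t\ge1}q_t\le q_0\,\frac{1-\delta}{\delta}\le\frac{1-\delta}{\delta},$$

which is the bound on the series in [1]. The termwise estimate $q_t\le(1-\delta)^t$ is an intermediate step in [1] and is not asserted by the theorem. Our proof bypasses it, and the first row of the table supplies it when a rate is wanted.

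Rudolph's condition on the genetic operators follows as well. Let a crossover kernel $\mathbf K_c$ followed by a mutation kernel $\mathbf K_m$ produce an offspring population $Y_t$ from $X_t$. Call selection *elitist* if it always ensures

$$d(X_{t+1})\le\min\{d(X_t),\,d(Y_t)\}.\tag{3}$$

The selection rules modeled in [1, Section IV] satisfy (3). The comparison with $Y_t$ matters, because a rule that rejects every offspring makes no progress.

**Theorem 2** ([1, Theorem 2]) *If selection satisfies (3) and $\delta(\epsilon)=\inf_{y\in E}\mathbf K_m(y,A_\epsilon)>0$ for every $\epsilon>0$, then the EA converges to the global optimum for every initial distribution.*

**Proof:** By (3), $X_{t+1}\in A_\epsilon$ whenever $X_t\in A_\epsilon$ or $Y_t\in A_\epsilon$. The first case gives (a). The second gives

$$\mathbf K(x,A_\epsilon)\ge\int_E\mathbf K_c(x,dy)\,\mathbf K_m(y,A_\epsilon)\ge\delta(\epsilon),$$

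which is (b). $\square$

The count also shows how far elitism can be relaxed. Necessary and sufficient conditions for the convergence of EAs were studied earlier in [11], and we include the next statement as an illustration of the method.

**Theorem 3** *Assume (b) for every $\epsilon>0$, but not (a), and fix an initial distribution. Let $L_\epsilon$ be the number of steps at which the chain leaves $A_\epsilon$. The EA converges to the global optimum if and only if $\mathsf E[L_\epsilon]<\infty$ for every $\epsilon>0$.*

**Proof:** Between two entrances the chain must leave, so every path enters $A_\epsilon$ at most $1+L_\epsilon$ times. Taking expectations and using (1) as in (2), we obtain

$$1+\mathsf E[L_\epsilon]\ \ge\ \sum_{t\ge0}\mathsf P\{X_t\notin A_\epsilon,\ X_{t+1}\in A_\epsilon\}\ \ge\ \delta(\epsilon)\sum_{t\ge0}\mathsf P\{d(X_t)>\epsilon\}.$$

This proves sufficiency. Conversely, leaving $A_\epsilon$ at step $t$ implies $d(X_{t+1})>\epsilon/2$. Hence $\mathsf E[L_\epsilon]\le\sum_{t\ge1}\mathsf P\{d(X_t)>\epsilon/2\}$, which is finite if the EA converges to the global optimum. $\square$

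## V. OUTLOOK

The outlook of [1] suggests letting $\delta$ depend on time. Suppose that the kernel at step $t$ keeps $A$ absorbing and enters it from every outside state with probability at least $\delta_t\ge0$. The proof of Lemma 1 then gives $\sum_t\delta_tq_t\le1$. As $q_t$ is nonincreasing, $\sum_t\delta_t=\infty$ implies $q_t\to0$, in agreement with [4].

Complete convergence can fail in this generality. Take one optimal and one nonoptimal state, start in the latter, and let the entrance probability be exactly $1/(t+2)$. Then $q_t=1/(t+1)$, which is not summable.

For non-elitist EAs satisfying (b), Theorem 3 leaves one quantity to estimate: the expected number of times that $\epsilon$-optimality is lost. Bounding it for particular selection rules is a natural next step.
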